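# A short proof of variance consistency for stopping rules of martingale difference type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Kawai proposed a stopping rule for Monte Carlo samples with a constant conditional mean. Their main theorem allows the conditional batch variance to be replaced by the empirical one. We prove it by a single one-sided estimate, using only orthogonality of martingale differences and bounded convergence. The proof dispenses with two of the original hypotheses and gives convergence in mean. We also derive the asymptotic properties of the rule. One of those originally stated, the normality of the output, is false in general. We give a counterexample and determine the polynomial batch sizes for which it holds.

## 1 Introduction

A simulation that is to stop at a prescribed accuracy must estimate its own variance. For iid samples, the resulting sequential rules go back to Chow and Robbins [3], and Glynn and Whitt [4] extended the theory to general simulation output. See [10] for a survey and [1] for recent work on heavy tails and long memory.

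Adaptive variance reduction produces samples whose law depends on the past, although their conditional mean does not. For such samples, Wu and Kawai [9] work batch by batch, stop once a normal confidence interval is short enough, and then rerun the last batch. The martingale central limit theorem involves the conditional variance, which is rarely computable. The result that makes their rule implementable, and which we take as their main theorem, is [9, Theorem 4.6]: the ratio of the empirical to the conditional batch variance tends to one in probability.

The proof in [9] invokes two strong laws of large numbers and assumes a third, for the squares of the samples. The conclusion also follows from the classical comparison of sums of squares with conditional variances ([5, Theorem 2.23]; see also [7]). The usual proofs of that comparison truncate the samples and must then show that the discarded large squares are negligible. This takes either a stopping argument or a passage from the conditional to the unconditional Lindeberg condition, as in [2].

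Here that step is unnecessary. The empirical variance is exactly unbiased, so it is enough to bound it from below, and in a lower bound the large squares can simply be dropped. The ingredients are old. Trading an upper bound for equality of means is Scheffé's device, used in martingale limit theory by Brown [2] and, in one-sided form, by McLeish [6]. The truncation is the standard one. For this theorem we claim only the short route obtained by combining them.

Sections 2 and 3 give the setting and the theorem to be proved. Section 4 states the results, Section 5 gives counterexamples, and Section 6 concludes. The proofs are in Section 7, where the main theorem occupies Section 7.1 alone.

## 2 Preliminaries

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_k)_{k\ge0},\mathbb P)$ with $\mathcal F_0$ trivial. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$, and $x^+:=\max\{x,0\}$. Deterministic integers $0=m(0)<m(1)<\cdots$ define the batches $M(t):=\{m(t-1)+1,\dots,m(t)\}$, of size $n(t)$.

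Given samples $X_k$ and a constant $\mu$, put $\xi_k:=X_k-\mu$ and $\mu(t):=n(t)^{-1}\sum_{k\in M(t)}X_k$. The theoretical, conditional and empirical batch variances are
$$
v_0^2(t):=\frac1{n(t)}\sum_{k\in M(t)}\mathbb E[\xi_k^2],\qquad
v_1^2(t):=\frac1{n(t)}\sum_{k\in M(t)}\mathbb E_{k-1}[\xi_k^2],
$$
$$
v_2^2(t):=\frac1{n(t)-1}\sum_{k\in M(t)}(X_k-\mu(t))^2,
$$
with $v_2(t):=0$ if $n(t)=1$. The following part of the standing assumptions of [9] is in force throughout.

**Assumption 2.1.** Each $X_k$ is $\mathcal F_k$-measurable with $\mathbb E_{k-1}[X_k]=\mu$. Moreover, $n(t)\to\infty$ and $0<\inf_t v_0(t)\le\sup_t v_0(t)<\infty$.

## 3 Problem formulation

Fix a precision $\epsilon>0$ and an error probability $\delta\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z:=\Phi^{-1}(1-\delta/2)$. Let $v(t)\ge0$ be an $\mathcal F_{m(t)}$-measurable estimate of $v_0(t)$, and let $a(t)>0$ be deterministic with $a(t)\to0$. The rule of [9] can be written as
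$$
\tau=\tau_{\epsilon,\delta}:=\min\{t\ge 1:\ h(t)\le\epsilon/z\},\qquad h(t):=\frac{v(t)+a(t)}{\sqrt{n(t)}}. \tag{3.1}
$$
Its output is $\mu_\star(\tau)$, where $\mu_\star(t)$ is the mean of a fresh run of batch $t$, restarted from time $m(t-1)$. That is, for bounded Borel $f$,
$$
\mathbb E_{m(t)}[f(\mu_\star(t))]=\mathbb E_{m(t-1)}[f(\mu(t))]. \tag{3.2}
$$

The problem is to justify the computable choice $v=v_2$. For $\eta>0$, put
$$
L_\eta(t):=\frac1{n(t)}\sum_{k\in M(t)}\mathbb E_{k-1}\Big[\xi_k^2\,\mathbf 1\big(|\xi_k|>\eta\sqrt{n(t)}\big)\Big],
$$
and consider four conditions.

- **(L)** $L_\eta(t)\to0$ in probability, for every $\eta>0$.
- **(V)** $v_1^2(t)/v_0^2(t)\to1$ in probability.
- **(M)** $\limsup_k\mathbb E[X_k^4]<\infty$.
- **(Q)** $n(t)^{-1}\sum_{k\in M(t)}(X_k^2-\mathbb E_{k-1}[X_k^2])\to0$ almost surely.

Theorem 4.6 of [9] asserts that these four conditions imply $v_2^2(t)/v_1^2(t)\to1$ in probability.

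Condition (V) enters that statement through the hypothesis $v^2/v_0^2\to1$ of [9, Theorem 4.4], which the proof in [9] explicitly reads with $v=v_1$. We cover the reading $v=v_2$ as well (Proposition 4.2). With the vacuous reading $v=v_0$, the assertion is false (Example 5.1 (b)).

## 4 The stopping rules

### 4.1 Empirical batch variances

The main theorem holds with both (M) and (Q) removed.

**Theorem 4.1.** *Under (L) and (V), we have $\mathbb E|v_2^2(t)-v_0^2(t)|\to0$. In particular, $v_2^2(t)/v_1^2(t)\to1$ in probability.*

The ratio may be given any value on $\{v_1(t)=0\}$, since the probability of this event vanishes under (V). The proof consists of the following inequality, valid for all $\eta>0$ whenever $n(t)\ge2$:
$$
\tfrac12\,\mathbb E\big|v_2^2(t)-v_0^2(t)\big|\le\mathbb E\Big[\big(v_0^2(t)-v_1^2(t)+L_\eta(t)\big)^+\Big]+\eta\,v_0(t)+\frac{v_0^2(t)}{n(t)}. \tag{4.1}
$$

If either of the removed conditions is kept, then neither truncation nor (L) is needed.

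**Proposition 4.2.** *Each of (M) and (Q) alone implies $v_2^2(t)-v_1^2(t)\to0$ in probability. In that case (V) is equivalent to $v_2^2(t)/v_0^2(t)\to1$ in probability. Under (M), moreover, $\mathbb P(|v_2^2(t)-v_1^2(t)|>r)=O(1/n(t))$ for every $r>0$.*

Combined with Brown's central limit theorem [2], which is reproved in Section 7.3, Theorem 4.1 gives the normal approximation behind (3.1).

**Corollary 4.3.** *Assume (L) and (V). If $v(t)/v_0(t)\to1$ in probability, then $\sqrt{n(t)}\,(\mu(t)-\mu)/v(t)\to\mathcal N(0,1)$ in law. This applies to each of $v_0$, $v_1$ and $v_2$.*

### 4.2 The stopping batch and the regenerated output

We next record the almost sure assertions of [9, Proposition 4.5]. They use the remaining standing assumption of [9], namely
$$
v_0^2(t+1)/n(t+1)\sim v_0^2(t)/n(t). \tag{4.2}
$$

**Proposition 4.4.** *Assume (4.2), and let $v(t)/v_0(t)\to1$ almost surely. Then the following hold almost surely.*

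*(i) The batch $\tau$ is finite, and $\tau\to\infty$ as $\epsilon\to0$ or $\delta\to0$.*

*(ii) For fixed $\delta$, we have $2(1-\Phi(\epsilon/h(\tau)))\to\delta$ as $\epsilon\to0$.*

*(iii) If $v_0^2(t)/n(t)\sim ct^{-2q}$ with $c,q>0$, then $\epsilon^{1/q}\tau\to(\sqrt c\,z)^{1/q}$ as $\epsilon\to0$, for fixed $\delta$.*

The last assertion of [9, Proposition 4.5] is that, in case (iii),
$$
\epsilon^{-1}(\mu_\star(\tau)-\mu)\to\mathcal N(0,z^{-2})\quad\text{in law, as }\epsilon\to0. \tag{4.3}
$$
This is false as stated. It can fail for every $q<1/2$, even under all four conditions of Section 3 (Example 5.2). We prove two corrected versions.

**Theorem 4.5.** *In the setting of Proposition 4.4, fix $\delta$ and assume one of the following.*

*(a) The convergences in (L) and (V) hold almost surely.*

*(b) The estimate $v$ is $v_1$ or $v_2$, condition (M) holds, and $v_0^2(t)/n(t)\sim ct^{-2q}$ with $c>0$ and $q\ge1/2$.*

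*Then (4.3) holds, and consequently $\mathbb P(|\mu_\star(\tau)-\mu|>\epsilon)\to\delta$.*

The batches $m(t)=t^5$ in the experiments of [9] correspond to $q=2$.

## 5 Illustrations

**Example 5.1.** (a) *Batch means need not obey a strong law.* Take independent fair signs and $n(t)=\lceil\log_2(t+1)\rceil$. The events $\{\mu(t)=1\}$ are independent and have probabilities at least $1/(2t+2)$. Hence infinitely many occur, although $\mu=0$. The almost sure convergence in [9, Theorem 2.4 (ii)], on which the original proof of the main theorem draws, is therefore not available in general.

(b) *Condition (V) cannot be dropped.* Take $n(t)=t+1$ and the natural filtration. Let $X_1$ be a fair sign. Given $X_1$, let the later samples be independent and symmetric, with values in $\{-1,0,1\}$. Let $|X_k|=1$ have probability $1$ if $X_1=1$, and probability $2^{-k}$ if $X_1=-1$.

Then $v_0^2(t)\to1/2$, and (L) and (M) hold by boundedness. On $\{X_1=-1\}$ only finitely many samples are nonzero, and on $\{X_1=1\}$ the summands in (Q) vanish, so (Q) holds too. Yet on $\{X_1=-1\}$ we eventually have $v_2(t)=0<v_1(t)$.

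**Example 5.2.** *The rule can select rare non-Gaussian batches.* Fix $q\in(0,1/2)$ and set
$$
n(t)=\lceil t^{2q}\rceil+1,\qquad a(t)=1/t,\qquad b(t)=1-1/\log(t+2).
$$
Let $U_k$ be uniform on $[-\sqrt3,\sqrt3]$. For $t\ge2$, mark batch $t$ with probability $1/n(t)$, and choose $J(t)$ uniformly in $M(t)$. All these choices are independent. The filtration reveals $U_k$ at time $k$, and reveals $J(t)$ and the mark of batch $t$ at time $m(t-1)$. For $k\in M(t)$, put
$$
X_k=\begin{cases}U_k,&\text{if batch $t$ is unmarked},\\ b(t)\sqrt{n(t)}\,\operatorname{sgn}(U_k)\,\mathbf 1(k=J(t)),&\text{if batch $t$ is marked}.\end{cases}
$$
Let $v$ be either $v_1$ or $v_2$.

We first check the hypotheses. We have $\mu=0$ and $v_0^2(t)\to1$, so $v_0^2(t)/n(t)\sim t^{-2q}$. Condition (M) holds because $\mathbb E[X_k^4]\le 9/5+1$. Condition (L) holds because $\mathbb P(L_\eta(t)\ne0)\le1/n(t)$ for large $t$.

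On marked batches, $v_1(t)=v_2(t)=b(t)$ and $X_k^2=\mathbb E_{k-1}[X_k^2]$. By Hoeffding's inequality and the Borel–Cantelli lemma, the averages of $U_k$ and $U_k^2-1$ over $M(t)$ are almost surely $O(n(t)^{-1/4})$. Along unmarked batches, therefore, $v_1(t)=1$ and $v_2(t)=1+o(1/\log t)$. Thus (V) and (Q) hold, and almost surely $v(t)$ is positive for all $t$ and tends to one. Every hypothesis of [9, Proposition 4.5 and Theorem 4.6] is met.

Now fix $\beta\in(2q,1)$. For large $t$, the probability that no batch in $[t-t^\beta,t)$ is marked is at most $\exp(-\lfloor t^\beta\rfloor/n(t))$, which is summable. So, almost surely, this interval contains a marked batch $s$ for every large $t$. We have $n(t)/n(s)=1+o(1/\log t)$. If $t$ is large and unmarked, it follows that
$$
\sqrt{n(t)}\,h(s)=1-\frac{1+o(1)}{\log t}<1+\frac{o(1)}{\log t}=\sqrt{n(t)}\,h(t).
$$
Such a $t$ cannot be the first batch with $h(t)\le\epsilon/z$.

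Since $\tau\to\infty$, batch $\tau$ is almost surely marked for all small $\epsilon$. Its rerun inherits the mark, so $|\mu_\star(\tau)|=b(\tau)/\sqrt{n(\tau)}\sim\tau^{-q}$. Proposition 4.4 (iii) now gives $|\mu_\star(\tau)|/\epsilon\to1/z$ in probability, contradicting (4.3).

## 6 Concluding remarks

The empirical variance is consistent under the two conditions, (L) and (V), that the martingale central limit theorem already uses. Positivity and unbiasedness reduce the proof to one inequality.

Further conditions are needed only at the random stopping batch. Rerunning that batch removes the bias of the output, but the rule still chooses the history from which the rerun starts. With bounded fourth moments and a strongly consistent conditional or empirical variance, normality of the output is guaranteed exactly when $q\ge1/2$.

## 7 Proofs

When a single batch is considered, we omit $t$, take sums over $k\in M(t)$, and write $\bar\xi:=\mu(t)-\mu$.

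### 7.1 The main theorem

**Proof of Theorem 4.1.** Let $n\ge2$. Martingale differences are orthogonal, so $\mathbb E[\bar\xi^2]=v_0^2/n$. Taking expectations in
$$
\frac{n-1}{n}\,v_2^2=\frac1n\sum\xi_k^2-\bar\xi^2 \tag{7.1}
$$
gives $\mathbb E[v_2^2]=v_0^2$.

Put $W_k:=\xi_k^2\,\mathbf 1(|\xi_k|\le\eta\sqrt n)$ and $N:=n^{-1}\sum(W_k-\mathbb E_{k-1}[W_k])$. Since $W_k^2\le\eta^2n\,\xi_k^2$, orthogonality gives $\mathbb E[N^2]\le\eta^2v_0^2$. Dropping the large squares from (7.1), we get
$$
v_2^2\ \ge\ \frac1n\sum W_k-\bar\xi^2\ =\ v_1^2-L_\eta+N-\bar\xi^2 .
$$
As $v_0^2-v_2^2$ has mean zero,
$$
\tfrac12\,\mathbb E|v_2^2-v_0^2|=\mathbb E\big[(v_0^2-v_2^2)^+\big]\le\mathbb E\big[(v_0^2-v_1^2+L_\eta)^+\big]+\eta v_0+\frac{v_0^2}{n},
$$
which is (4.1). The variable $(v_0^2-v_1^2+L_\eta)^+$ tends to zero in probability by (L) and (V). It is at most $\sup_tv_0^2(t)$, because $L_\eta\le v_1^2$, so its expectation tends to zero. Letting $t\to\infty$ and then $\eta\to0$ proves the first claim. Since $\inf_tv_0(t)>0$, we obtain $v_2^2/v_0^2\to1$ in probability, and (V) gives the second. ∎

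**Proof of Proposition 4.2.** We use the decomposition of [9], with Markov's inequality in place of the strong laws. By (7.1),
$$
v_2^2-v_1^2=A+\frac{v_2^2}{n}-\bar\xi^2,\qquad A:=\frac1n\sum\big(\xi_k^2-\mathbb E_{k-1}[\xi_k^2]\big).
$$
Both $v_2^2/n$ and $\bar\xi^2$ are nonnegative with mean $v_0^2/n$. Under (M), orthogonality gives $\mathbb E[A^2]=O(1/n)$, and Markov's inequality yields the stated bound. Under (Q), the variable $A$ is the average in (Q) minus $2\mu\bar\xi$, so it tends to zero in probability. ∎

### 7.2 The stopping batch

**Proof of Proposition 4.4.** This is the argument of Chow and Robbins [3], also used in [9]. Fix a path on which $v/v_0\to1$. Then $0<h(t)\sim v_0(t)/\sqrt{n(t)}\to0$. Hence $\tau$ is finite and tends to infinity as $\epsilon/z\to0$, which proves (i). For $\tau>1$ we have $h(\tau)\le\epsilon/z<h(\tau-1)$, and $h(t-1)\sim h(t)$ by (4.2). Therefore
$$
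\epsilon/z\sim h(\tau)\sim v_0(\tau)/\sqrt{n(\tau)}. \tag{7.2}
$$
The first equivalence gives (ii). In case (iii), (7.2) reads $\epsilon/z\sim\sqrt c\,\tau^{-q}$, as required. ∎

### 7.3 The regenerated output

Put
$$
Z(t):=\sqrt{n(t)}\,\frac{\mu(t)-\mu}{v_0(t)},\qquad D_\eta(t):=\big\{|v_1^2(t)-v_0^2(t)|+L_\eta(t)>\eta\big\},
$$
and $p_\eta(t):=\mathbb P_{m(t-1)}(D_\eta(t))$. The next lemma is the classical characteristic function argument (compare [2]), with the error kept in conditional form.

**Lemma 7.1.** *For every $u\in\mathbb R$ there is a constant $C$ such that, for all $t$ and all $\eta\in(0,1)$, almost surely,*
$$
\big|\mathbb E_{m(t-1)}[e^{iuZ(t)}]-e^{-u^2/2}\big|\le C\,(\eta+p_\eta(t)).
$$

*Proof.* Constants $C$ depend only on $u$ and the bounds on $v_0$. Renumber the batch, and the filtration with it, as $1,\dots,n$. Put
$$
\lambda:=u/v_0,\quad Y_k:=\xi_k/\sqrt n,\quad\sigma_k^2:=\mathbb E_{k-1}[Y_k^2],\quad\ell_k:=\mathbb E_{k-1}[Y_k^2\mathbf 1(|Y_k|>\eta)],
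$$
$$
H_k:=\exp\Big(-\frac{u^2}2+\sum_{j\le k}\Big(i\lambda Y_j+\frac{\lambda^2\sigma_j^2}2\Big)\Big).
$$
Let $\kappa$ be the largest $k\in\{0,\dots,n\}$ with $\sum_{j\le k}\sigma_j^2\le v_0^2+\eta$ and $\sum_{j\le k}\ell_j\le\eta$. For $k\ge1$, the event $\{k\le\kappa\}$ belongs to $\mathcal F_{k-1}$. On it, $|H_k|\le e^{\lambda^2/2}$ and $\sigma_k^2\le\eta^2+\ell_k\le2\eta$.

Recall that $|e^{ix}-1-ix+x^2/2|\le\min\{|x|^3,x^2\}$ for real $x$, and $|e^{-y}-1+y|\le y^2$ for $y\ge0$. On $\{k\le\kappa\}$, these give
$$
\begin{aligned}
|\mathbb E_{k-1}[H_k-H_{k-1}]|&=|H_k|\,\big|\mathbb E_{k-1}[e^{i\lambda Y_k}]-e^{-\lambda^2\sigma_k^2/2}\big|\\
&\le C\,(\eta\sigma_k^2+\ell_k+\sigma_k^4)\le C\,(\eta\sigma_k^2+\ell_k).
\end{aligned}
$$
These bounds sum over $k\le\kappa$ to at most $C\eta$. Hence the conditional mean of $H_\kappa$ at the start of the batch is within $C\eta$ of $H_0=e^{-u^2/2}$.

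Outside $D_\eta$, we have $\kappa=n$ and $|H_\kappa-e^{iuZ}|=|e^{\lambda^2(v_1^2-v_0^2)/2}-1|\le C\eta$. On $D_\eta$, we have $|H_\kappa-e^{iuZ}|\le C$. The claim follows. ∎

**Proof of Corollary 4.3.** Conditions (L) and (V) give $\mathbb E[p_\eta(t)]\to0$. Take expectations in Lemma 7.1, and let $t\to\infty$ and then $\eta\to0$. This shows that $Z(t)\to\mathcal N(0,1)$ in law. Slutsky's theorem and Theorem 4.1 give the rest. ∎

**Proof of Theorem 4.5.** Define $Z_\star(t)$ like $Z(t)$, with $\mu_\star(t)$ in place of $\mu(t)$. Since $\{\tau=t\}\in\mathcal F_{m(t)}$, (3.2) gives
$$
\mathbb E[e^{iuZ_\star(\tau)}]=\sum_t\mathbb E\Big[\mathbf 1(\tau=t)\,\mathbb E_{m(t-1)}[e^{iuZ(t)}]\Big].
$$
By Lemma 7.1, this is within $C(\eta+\mathbb E[p_\eta(\tau)])$ of $e^{-u^2/2}$. It therefore suffices to show that $\mathbb E[p_\eta(\tau)]\to0$ as $\epsilon\to0$, for each fixed $\eta$. Indeed, $Z_\star(\tau)\to\mathcal N(0,1)$ in law then follows, and (7.2) turns this into (4.3).

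We use Lévy's conditional Borel–Cantelli lemma [8, Section 12.15]: if almost surely only finitely many of the events $D(t)\in\mathcal F_{m(t)}$ occur, then $\sum_t\mathbb P_{m(t-1)}(D(t))<\infty$ almost surely.

(a) Only finitely many $D_\eta(t)$ occur, so $p_\eta(t)\to0$ almost surely. Since $\tau\to\infty$, bounded convergence gives $\mathbb E[p_\eta(\tau)]\to0$.

(b) We have $p_\eta(t)\le p'(t)+p''(t)$, where $p'(t)$ and $p''(t)$ are the conditional probabilities, given $\mathcal F_{m(t-1)}$, of
$$
\big\{|v^2(t)-v_0^2(t)|>\eta/2\big\}\quad\text{and}\quad\big\{|v^2(t)-v_1^2(t)|+L_\eta(t)>\eta/2\big\}.
$$
The first event occurs only finitely often, so $\mathbb E[p'(\tau)]\to0$ as in (a).

For the second, (M) gives $\mathbb E[L_\eta]\le\eta^{-2}n^{-2}\sum\mathbb E[\xi_k^4]=O(1/n)$. With Markov's inequality and Proposition 4.2, this yields $\mathbb E[p''(t)]=O(1/n(t))$. Since $q\ge1/2$, there is a constant $K$ such that $\mathbb E[p''(t)]\le K/t$ for all $t$. Put $T:=(\sqrt c\,z/\epsilon)^{1/q}$. For $\gamma\in(0,1/2)$,
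$$
\mathbb E[p''(\tau)]\le\mathbb P(|\tau-T|>\gamma T)+\sum_{|t-T|\le\gamma T}\frac Kt .
$$
As $\epsilon\to0$, the first term vanishes by Proposition 4.4 (iii), and the second is at most $2K(2\gamma T+1)/T\to4K\gamma$. Letting $\gamma\to0$ completes the proof. ∎
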